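# More Accurate Models Can Be Less Stable: Sharp Step-Size Thresholds for Bundle Dual Ascent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bundle dual ascent (BDA), introduced by Zheng, Liu and Wu, replaces the two linearizations in the primal-dual gradient method by more accurate models. We ask for which step-sizes $1/c_p$ and $1/c_d$ this replacement is always safe. Let the smooth part of the objective be $\mu$-strongly convex and $\beta$-smooth, let $\kappa=\beta/\mu$, and let $A$ be the constraint matrix. If both models may be refined, the threshold is $c_d=\frac{\sqrt2-1}{2}\|A\|^2/\mu$, asymptotically as $c_p/\beta\to\infty$. If only the primal model may be refined, it is $c_pc_d=\sqrt\kappa\,\|A\|^2$, asymptotically as $\kappa\to\infty$ and uniformly in $c_p\ge\beta$. Beyond these thresholds, the refined methods cycle on planar problems that the unrefined method solves with the same step-sizes. We also determine the order of the worst-case iteration complexity in both cases.

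## 1 Introduction

We consider the composite problem

$$\min_{x\in\mathbb R^n}\ F(x)=f(x)+h(x)\quad\text{subject to}\quad Ax=b,\tag{1}$$

where $f$ is $\mu$-strongly convex and $\beta$-smooth, $h$ is proper, closed and convex, and $A\neq0$. We write $\kappa=\beta/\mu$ and $\chi=\|A\|^2/\sigma_A^2$, where $\sigma_A$ is the smallest non-zero singular value of $A$.

The primal-dual gradient method (PDG) alternates a descent step of length $1/c_p$ with an ascent step of length $1/c_d$. For $h\equiv0$, Alghunaim and Sayed [2] proved linear convergence when $c_p>\beta$ and $c_d\ge\|A\|^2/\mu$. Alternation often allows longer steps: see [3] for local rates with step-sizes independent of $\mu$, and [4] for global rates on strongly convex-strongly concave problems. Without strong convexity the iterates need not converge [5], although ergodic rates were recently obtained on bounded domains [6, 7].

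Model-based methods replace a linearization by a closer approximation. In minimization this is known to improve robustness to the step-size [8, 9]. Bundle methods build such approximations from cutting planes [10], also for Lagrange dual functions [11]. Zheng, Liu and Wu [1] use bundle models in both steps of PDG. They call the result BDA, and BDA-P if only the primal model is refined. They prove convergence for all models in a broad class when

$$c_p>2\beta^2/\mu,\qquad c_d>2\|A\|^2/\mu,\tag{2}$$

and their experiments show that larger bundles tolerate longer steps.

This paper asks whether a more accurate model can also do harm, and for which step-sizes it cannot. Without the constraint there is no such danger, since every model in the class decreases $F$ when $c_p>\beta/2$. With the constraint, the answer is as follows.

1) For BDA, the threshold is asymptotically $c_d=\frac{\sqrt2-1}{2}\|A\|^2/\mu$. Two dual cuts already suffice to make any given step-sizes fail on some strongly convex quadratic problem.

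2) For BDA-P, the threshold is asymptotically $c_pc_d=\sqrt\kappa\,\|A\|^2$. The worst case is attained by the Polyak model, one of the models proposed in [1].

3) For $h\equiv0$ and the best step-sizes, halving the error takes $\Theta(\kappa\chi)$ iterations of BDA and $\Theta(\kappa+\kappa^{3/4}\sqrt\chi)$ iterations of BDA-P in the worst case. The bound in [1] is $O(\kappa^2\chi)$ for both.

The closest work is [1], which gives sufficient conditions only. The analyses in [2–7] use exact gradient or proximal steps and do not cover general models. We borrow three ideas. Summing convexity inequalities over many time lags is the multiplier technique of Zames and Falb [12], brought to optimization in [13]. Cycles on roots of unity, with the squared distance to a polygon in the objective, were used for the heavy-ball method in [14]. The conserved quadratic form of alternating updates appears in [15].

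Section 2 recalls the algorithms, Section 3 states the results, Section 4 gives an example, and Section 5 concludes. The proofs are in the appendices.

**Notation and Definition.** All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. We set $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. For convex $\beta$-smooth $f$, by [16, Theorem 2.1.5],

$$\tfrac1{2\beta}\|\nabla f(x)-\nabla f(y)\|^2\le D_f(x,y)\le\tfrac\beta2\|x-y\|^2.\tag{3}$$

For a sequence $(\xi^k)_{k\in\mathbb Z}$, let $\Delta\xi^k=\xi^k-\xi^{k-1}$ and $\tilde\xi(\omega)=\sum_k\xi^ke^{ik\omega}$. The symbol $\int$ denotes the average over $\omega\in[-\pi,\pi]$, and $w=|1-e^{i\omega}|^2=4\sin^2(\omega/2)$. We identify $\mathbb R^2$ with $\mathbb C$.

## 2 Algorithms and Models

### 2.1 Preliminaries: BDA, BDA-P, and PDG

Let $L(x,v)=F(x)+\langle v,Ax-b\rangle$ and $q(v)=\min_xL(x,v)$. Given $c_p,c_d>0$ and models $\hat f^k$ of $f$ and $\hat q^k$ of $q$, BDA iterates

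$$\begin{aligned}x^{k+1}&=\arg\min_x\ \hat f^k(x)+h(x)+\langle v^k,Ax-b\rangle+\tfrac{c_p}2\|x-x^k\|^2,\\ v^{k+1}&=\arg\max_v\ \hat q^k(v)-\tfrac{c_d}2\|v-v^k\|^2.\end{aligned}$$

BDA-P is the case $\hat q^k=L(x^{k+1},\cdot)$, in which $v^{k+1}=v^k+(Ax^{k+1}-b)/c_d$. PDG is BDA-P with the linear model $\hat f^k=l^k$, where $l^k(x)=f(x^k)+\langle\nabla f(x^k),x-x^k\rangle$.

### 2.2 Primal and dual models

We call $L(x,\cdot)$ the *cut* of $x$. It majorizes $q$ for every $x$. We use three models from [1].

- **Polyak model:** $\hat f^k=\max\{l^k,\ell_f\}$, where $\ell_f\le\min f$.
- **Dual cutting-plane model with window $m$:** $\hat q^k$ is the minimum of the cuts of $x^t$ over $\max\{1,k-m+2\}\le t\le k+1$.
- **Dual two-cut model:** $\hat q^0$ is the cut of $x^1$. For $k\ge1$, $\hat q^k$ is the minimum of the cut of $x^{k+1}$ and a supporting affine function of $\hat q^{k-1}$ at $v^k$.

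## 3 Convergence Analysis

### 3.1 Assumptions and assisting lemmas

Fix $0<\mu\le\beta$ and $a>0$.

**Assumption 1.** The data are as in (1), $\|A\|\le a$, and there is a pair $z^\star=(x^\star,v^\star)$ with $Ax^\star=b$ and $0\in\partial F(x^\star)+A^Tv^\star$.

**Assumption 2 (Models).** For all $k$, $\hat f^k$ is convex with $l^k\le\hat f^k\le f$, and $\hat q^k$ is concave with $q\le\hat q^k\le L(x^{k+1},\cdot)$.

Assumption 2 is the model class of [1], and it contains the models of Section 2.2. We call $(c_p,c_d)$ **safe** for BDA, or for BDA-P, if $x^k\to x^\star$ for all problems, starting points and models satisfying Assumptions 1–2.

Let $z^k=(x^k,v^k)$ and $\|z\|_\Lambda^2=c_p\|x\|^2+c_d\|v\|^2$. By adding a vector of $\operatorname{Null}(A^T)$ to $v^\star$, we arrange that $v^0-v^\star\in\operatorname{Range}(A)$.

The lemmas and proofs use the following *normalization*. Take $\sqrt{c_p}(x-x^\star)$ and $\sqrt{c_d}(v-v^\star)$ as variables. Subtract from $f$ and $h$ their supporting affine functions at $x^\star$, with slopes $\nabla f(x^\star)$ and $-\nabla f(x^\star)-A^Tv^\star$, and transform the models accordingly. Then

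$$c_p=c_d=1,\qquad z^\star=0,\qquad b=0,\qquad f,h\ge0=f(0)=h(0),$$

and $\mu,\beta,a$ stand for $\mu/c_p$, $\beta/c_p$, $a/\sqrt{c_pc_d}$. The theorems are stated in the original variables.

For $k\ge1$ let $d^k=x^k-x^{k-1}$ and $u^k=v^k-v^{k-1}$. The primal optimality condition gives $p^k\in\partial\hat f^{k-1}(x^k)$ with

$$y^k:=-d^k-A^Tv^{k-1}\in p^k+\partial h(x^k).$$

The model error $e_k=f(x^k)-\hat f^{k-1}(x^k)$ satisfies $0\le e_k\le D_f(x^k,x^{k-1})\le\frac\beta2\|d^k\|^2$.

**Lemma 3.1.** *For each $k\ge1$ there is $\bar x^k\in\operatorname{Range}(A^T)$ with $u^k=A\bar x^k$. For all $x$ and all $t\in(0,1]$,*

$$F(x)\ge F(x^k)+\langle y^k,x-x^k\rangle-e_k,\tag{4}$$

$$\langle y^k,x^k\rangle-F(x^k)\ge\max\Big\{\frac{\|p^k\|^2}{2\beta}-e_k,\ \frac{(1-t)\mu}2\|x^k\|^2-\frac{e_k}t\Big\},\tag{5}$$

$$\|z^k\|^2-\|z^{k-1}\|^2+\|d^k\|^2+\|u^k\|^2+\mu\|\bar x^k\|^2\le2\langle u^k,Ax^k\rangle-2\big(\langle y^k,x^k\rangle-F(x^k)\big).\tag{6}$$

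*If $\beta\le1$, then*

$$\|z^k\|^2+\|p^k\|^2/\beta\le\|z^{k-1}\|^2+a^2\|x^k\|^2.\tag{7}$$

*If also $a^2\le1/2$, then $\|x^1\|^2\le2\|z^0\|^2$.*

*Proof.* See Appendix A.1. ∎

The next lemma compares the accumulated model errors with the accumulated function values. For $\lambda=1$, its integrand changes sign at $w=\kappa^{-1/2}$, which is the source of the threshold for BDA-P.

**Lemma 3.2.** *For every finitely supported sequence $\xi$ and every $\lambda\ge0$,*

$$\sum_{k\in\mathbb Z}\big[f(\xi^k)-\lambda D_f(\xi^k,\xi^{k-1})\big]\ge\frac12\int\frac{\mu-\beta\lambda^2w^2}{1+\lambda w}\,\|\tilde\xi\|^2.$$

*Proof.* See Appendix A.2. ∎

**Lemma 3.3.** *Let $h\equiv0$ and $\delta\in(0,1]$. Suppose that every run of BDA, or every run of BDA-P, satisfies*

$$\sup_k\|z^k\|^2+\delta\sum_{k\ge1}\big(\mu\|x^k\|^2+\mu\|\bar x^k\|^2+\|p^k\|^2/\beta\big)=O(\|z^0\|^2).\tag{8}$$

*Then these runs satisfy $\|z^k\|\le\frac12\|z^0\|$ for all $k\ge C\delta^{-1}(1/\mu+\beta/\sigma_A^2)$, where $C$ is absolute.*

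*Proof.* See Appendix A.3. ∎

The last lemma serves only to check that our counterexamples are caused by the models.

**Lemma 3.4.** *Let $h\equiv0$, $\beta\le1$ and $A=\alpha I$ with $0<\alpha^2<2$. Then PDG satisfies $x^k\to0$ from every starting point.*

*Proof.* See Appendix A.4. ∎

### 3.2 Convergence of BDA

**Theorem 3.1 (Threshold of BDA).** *Let $\theta=(\sqrt2-1)/2$ and $\varepsilon=\sqrt{\beta/c_p}$.*

*(a) The pair $(c_p,c_d)$ is safe for BDA if*

$$c_p>\beta,\qquad c_d>\frac{\theta+3\varepsilon}{1-\varepsilon}\cdot\frac{a^2}\mu.$$

*More precisely, with $\delta=1-\varepsilon-(\theta+3\varepsilon)a^2/(\mu c_d)$ and an absolute constant $C$,*

$$\sup_k\|z^k-z^\star\|_\Lambda^2+\delta\mu\sum_{k\ge1}\|x^k-x^\star\|^2\le C\|z^0-z^\star\|_\Lambda^2.\tag{9}$$

*If, in addition, $h\equiv0$, then*

$$\|z^k-z^\star\|_\Lambda\le\tfrac12\|z^0-z^\star\|_\Lambda\quad\text{for all }k\ge\frac C\delta\Big(\frac{c_p}\mu+\frac{\beta c_d}{\sigma_A^2}\Big).\tag{10}$$

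*(b) If $c_d\le\theta a^2/\mu$, then $(c_p,c_d)$ is not safe for BDA, whatever $c_p$ is. Convergence fails for $f=\frac\mu2\|\cdot\|^2$ on $\mathbb R^2$, $h\equiv0$, $A=aI$ and the linear primal model.*

*Proof.* See Appendix B.1. ∎

**Remark 1.** The two bounds on $c_d$ meet as $c_p/\beta\to\infty$. For $\kappa\ge4$, the region in (a) contains the region (2). Every tail of a run again satisfies Assumption 2, so (10) implies linear convergence.

The dual model in part (b) is designed for the purpose. The standard models fail as well.

**Theorem 3.2 (Cycles of the standard dual models).** *Let $h\equiv0$ and let the primal model be linear.*

*(a) Let $c_p,c_d,\beta,a>0$ and $m\ge2$ be arbitrary. There are a separable, strongly convex, $\beta$-smooth quadratic $f$ on $\mathbb R^2$, a positive diagonal matrix $A$ with $\|A\|\le a$, and a starting point from which BDA with dual window $m$ is periodic and does not converge. The same holds for the dual two-cut model.*

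*(b) Let $c_p\ge\mu$ and $c_d\le a^2/(12\mu)$. There are $m\ge2$ and $\alpha\in(0,a]$ such that BDA with dual window $m$ has a non-constant circular orbit for $f=\frac\mu2\|\cdot\|^2$ on $\mathbb R^2$ and $A=\alpha I$. In this part the window is initially filled with the cuts of the preceding points of the orbit.*

*Proof.* See Appendix B.2. ∎

**Remark 2.** Suppose that $c_p\ge\beta$ and $c_pc_d>a^2/2$. By Lemma 3.4, applied to each coordinate, PDG converges on every problem in Theorems 3.1(b) and 3.2.

### 3.3 Convergence of BDA-P

**Theorem 3.3 (Threshold of BDA-P).** *There is an absolute constant $C_0$ such that the following hold.*

*(a) The pair $(c_p,c_d)$ is safe for BDA-P if*

$$c_p\ge\beta,\qquad\sqrt{c_pc_d}\ge(\kappa^{1/4}+C_0)\,a.$$

*Moreover, (9) holds with $\delta=1-\sqrt\kappa\,a^2/(c_pc_d)$, and so does (10) if $h\equiv0$.*

*(b) If $\sqrt{c_pc_d}\le(\kappa^{1/4}-1)\,a$, then $(c_p,c_d)$ is not safe for BDA-P. For every $\ell_f\le0$ there is a problem on $\mathbb R^2$ with $\min f=0$, $h\equiv0$ and $A=\alpha I$ on which the Polyak model cycles from an open set of starting points. If $c_p\ge\beta$, PDG converges on this problem from every starting point.*

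*Proof.* See Appendix B.3. ∎

**Remark 3.** Let $c_p$ be a fixed multiple of $\beta$, larger than $\beta$. The longest safe dual step is then of order $\mu/a^2$ for BDA and of order $\sqrt{\mu\beta}/a^2$ for BDA-P.

### 3.4 Iteration complexity

Fix $\chi\ge1$, and consider the problems in Assumption 1 with $h\equiv0$ and $\sigma_A^2\ge a^2/\chi$. The *halving time* of $(c_p,c_d)$ is the least $H$ such that $\|z^k-z^\star\|_\Lambda\le\frac12\|z^0-z^\star\|_\Lambda$ for all $k\ge H$, all these problems, all starting points and all models in Assumption 2.

**Theorem 3.4 (Complexity).** *The smallest halving time over all $(c_p,c_d)$ is $\Theta(\kappa\chi)$ for BDA and $\Theta(\kappa+\kappa^{3/4}\sqrt\chi)$ for BDA-P.*

*Proof.* See Appendix B.4. ∎

## 4 Numerical Example

The instability can be checked by hand. Minimize $x^2/2$ subject to $x=0$, with $c_p=5$, $c_d=1/16$ and the linear primal model, so that $x^{k+1}=(4x^k-v^k)/5$. The iteration matrix of PDG has trace $-7/5$ and determinant $4/5$. Its eigenvalues have modulus $\sqrt{4/5}$, so PDG converges linearly.

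BDA with dual window $2$ produces the following iterates.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $x^k$ | 7 | 6 | −14 | −12 | 28 | 24 |
| $v^k$ | −2 | 94 | 4 | −188 | −8 | 376 |

Indeed, the cuts $18+6v$ and $98-14v$ meet at $v=4$, and $(4-94)/16$ lies between their slopes. Hence $v^2=4$. At $v^3=-188$ only the newest cut is active. By homogeneity, $z^{k+2}=-2z^k$ for all $k$, so keeping one old cut makes the method diverge exponentially.

## 5 Conclusion

Refining a model can destroy the convergence of the primal-dual gradient method. We found the step-size thresholds that exclude this, with asymptotically exact constants, and the resulting complexities. These are worst-case statements and are consistent with the favourable experiments in [1]. We have not determined the exact thresholds at finite $c_p/\beta$ and $\kappa$, or the order of the threshold for one fixed dual window.

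## Appendix A Proof for assisting lemmas

### A.1 Proof of Lemma 3.1

Since $\hat f^{k-1}\le f$,

$$f(x)\ge f(x^k)-e_k+\langle p^k,x-x^k\rangle\quad\text{for all }x.\tag{11}$$

Adding the subgradient inequality of $h$ gives (4). Now apply (11) at $x=p^k/\beta$ and at $x=(1-t)x^k$, and use

$$f(p^k/\beta)\le\frac{\|p^k\|^2}{2\beta},\qquad f((1-t)x^k)\le(1-t)f(x^k)-\frac\mu2t(1-t)\|x^k\|^2.$$

Together with $\langle y^k-p^k,x^k\rangle\ge h(x^k)$, this gives (5).

The vector $u^k$ is a supergradient of $\hat q^{k-1}$ at $v^k$, and $F\ge\frac\mu2\|\cdot\|^2$. Hence, for all $v$,

$$-\tfrac1{2\mu}\|A^Tv\|^2\le q(v)\le\hat q^{k-1}(v)\le L(x^k,v^k)+\langle u^k,v-v^k\rangle.$$

Letting $v$ range over $\operatorname{Null}(A^T)$ shows that $u^k\in\operatorname{Range}(A)$, so $\bar x^k$ exists. Choosing $v$ with $A^Tv=-\mu\bar x^k$ gives

$$\langle u^k,v^k\rangle\le F(x^k)+\langle v^k,Ax^k\rangle-\tfrac\mu2\|\bar x^k\|^2.$$

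Adding $\langle d^k,x^k\rangle=-\langle y^k,x^k\rangle-\langle v^{k-1},Ax^k\rangle$ and doubling yields (6).

Finally, (7) follows from (6), the first bound in (5), $2e_k\le\|d^k\|^2$, and $2\langle u^k,Ax^k\rangle\le\|u^k\|^2+a^2\|x^k\|^2$. The last claim follows from (7) with $k=1$.

### A.2 Proof of Lemma 3.2

Write $f=\frac\mu2\|\cdot\|^2+\phi$. By Parseval's identity, the quadratic part contributes $\frac\mu2\int(1-\lambda w)\|\tilde\xi\|^2$.

The function $\phi$ is convex and $\beta'$-smooth with $\beta'=\beta-\mu$, and it vanishes if $\beta'=0$. Otherwise let $g^k=\nabla\phi(\xi^k)$. By (3), $\phi(\xi^k)\ge\|g^k\|^2/(2\beta')$ and

$$D_\phi(\xi^k,\xi^{k-1})=\langle\Delta g^k,\Delta\xi^k\rangle-D_\phi(\xi^{k-1},\xi^k)\le\langle\Delta g^k,\Delta\xi^k\rangle-\frac{\|\Delta g^k\|^2}{2\beta'}.$$

So $\phi$ contributes at least

$$\int\Big[\frac{1+\lambda w}{2\beta'}\|\tilde g\|^2-\lambda w\|\tilde g\|\|\tilde\xi\|\Big]\ge-\frac12\int\frac{\beta'\lambda^2w^2}{1+\lambda w}\|\tilde\xi\|^2.$$

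Adding the two contributions proves the lemma.

### A.3 Proof of Lemma 3.3

Let $B=(A^T)^\dagger$, so that $\|B\|=1/\sigma_A$. All $v^k$ lie in $\operatorname{Range}(A)$, hence $v^{k-1}=-B(d^k+p^k)$. Also $\langle u^k,Bx^k\rangle=\langle\bar x^k,x^k\rangle$. Summation by parts gives

$$\sum_{k=1}^T\|v^{k-1}\|^2=\langle v^0,Bx^0\rangle-\langle v^T,Bx^T\rangle+\sum_{k=1}^T\big(\langle\bar x^k,x^k\rangle-\langle v^{k-1},Bp^k\rangle\big).$$

The last product is at most $\frac12\|v^{k-1}\|^2+\|p^k\|^2/(2\sigma_A^2)$ in absolute value. Put $S=\delta^{-1}(1/\mu+\beta/\sigma_A^2)$ and note that $1/\sigma_A\le S$. Then (8) gives $\sum_{k\ge0}\|z^k\|^2=O(S\|z^0\|^2)$.

Applying (8) to the tail starting at $j\le k$ gives $\|z^k\|^2=O(\|z^j\|^2)$. Summing over $j$, we get $(k+1)\|z^k\|^2=O(S\|z^0\|^2)$.

### A.4 Proof of Lemma 3.4

Let $g^k=\nabla f(x^k)$, and define the positive definite form

$$E(z)=\|x\|^2+\|v\|^2-\alpha\langle x,v\rangle.\tag{12}$$

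The updates give $E(z^{k+1})-E(z^k)=-\langle g^k,2x^k+d^{k+1}\rangle$ and, for $k\ge1$, $d^{k+1}=d^k-\alpha^2x^k-\Delta g^k$. By (3), $\langle g^k,d^k\rangle\ge f(x^k)-f(x^{k-1})+\frac12\|\Delta g^k\|^2$.

Therefore $V_k=E(z^{k+1})+f(x^k)-\frac12\|g^k\|^2\ge0$ satisfies

$$V_k-V_{k-1}\le-(2-\alpha^2)\langle g^k,x^k\rangle\le-(2-\alpha^2)\mu\|x^k\|^2,$$

and so $x^k\to0$.

## Appendix B Proof for BDA and BDA-P

For the scalar problem with $f=\frac\nu2x^2$, $h\equiv0$ and $A=\alpha$, a PDG step is a $2\times2$ matrix $M(\alpha,\nu)$ with characteristic polynomial

$$r^2-(2-\nu-\alpha^2)r+1-\nu.\tag{13}$$

Its values at $r=1$ and $r=-1$ are $\alpha^2$ and $4-2\nu-\alpha^2$.

### B.1 Proof of Theorem 3.1

**Part (a).** After normalization, $\mu\le\beta=\varepsilon^2<1$ and $(\theta+3\varepsilon)a^2<\mu$. Hence $a\le3\varepsilon$ and $a^2\le1/3$. Let $X_k=\|x^k\|^2+\|\bar x^k\|^2$. By (6) and the second bound in (5) with $t=\varepsilon$,

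$$\|z^k\|^2-\|z^{k-1}\|^2+(1-\varepsilon)\big(\|d^k\|^2+\mu X_k\big)\le2\langle u^k,Ax^k\rangle-\|u^k\|^2.\tag{14}$$

We use the terms $\|d^k\|^2$ to cancel almost half of the cross term. Fix $T\ge1$. Let $\xi^k=x^k$ for $1\le k\le T$, let $\xi^{T+1}=0$, and set $Q_k=L(\xi^k,v^{k-1})$. For $1\le k\le T$, inequality (4) at $x=\xi^{k+1}$ reads

$$\langle u^k,Ax^k\rangle\le Q_{k+1}-Q_k+e_k+\langle d^k-A^Tu^k,\Delta\xi^{k+1}\rangle.$$

The last two terms are together at most

$$\tfrac{1+\varepsilon^2}2\|d^k\|^2+\tfrac{1+3\varepsilon}2\|\Delta\xi^{k+1}\|^2+\tfrac{3\varepsilon}2\|u^k\|^2.$$

Moreover, $Q_{T+1}=0$ and $-Q_1\le a\|v^0\|\|x^1\|\le\|z^0\|^2$. Thus

$$\sum_{k=1}^T\langle u^k,Ax^k\rangle\le\|z^0\|^2+\tfrac{1+3\varepsilon}2\|x^T\|^2+\sum_{k=1}^T\Big[(1+2\varepsilon)\|d^k\|^2+\tfrac{3\varepsilon}2\|u^k\|^2\Big].\tag{15}$$

Let $\gamma=(1-\varepsilon)/(1+2\varepsilon)$, so that $0\le1-\gamma\le3\varepsilon$ and $\gamma(1+3\varepsilon)\le1$. Summing (14) and adding $\gamma$ times (15) gives

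$$\tfrac12\|z^T\|^2+(1-\varepsilon)\mu\sum_{k=1}^TX_k\le2\|z^0\|^2+\sum_{k=1}^T\Big[(2-\gamma)\langle u^k,Ax^k\rangle-\big(1-\tfrac{3\varepsilon}2\big)\|u^k\|^2\Big].$$

Since $4\theta(1+\theta)=1$, we have $\langle u,r\rangle-\|u\|^2\le\theta(\|u\|^2+\|r\|^2)$ for all $u,r$. The bracket is therefore at most

$$(\theta+3\varepsilon)\big(\|u^k\|^2+\|Ax^k\|^2\big)\le(\theta+3\varepsilon)a^2X_k.$$

Hence $\frac12\|z^T\|^2+\delta\mu\sum_{k=1}^TX_k\le2\|z^0\|^2$, which proves (9). Summing (7) and using $a^2\le\mu/\theta$ gives the remaining term of (8). Lemma 3.3 then gives (10).

**Part (b).** If $\mu\ge2$, then (13) with $(\alpha,\nu)=(a,\mu)$ has a root below $-1$, and PDG itself diverges. Otherwise choose $\omega\in(0,\pi)$ with $\cos\omega=1-\mu$, and set

$$x^k=e^{ik\omega},\qquad v^k=-\frac{i\sin\omega}a\,x^k,\qquad\bar x^k=\frac{u^k}a.$$

Then $x^{k+1}=(1-\mu)x^k-av^k$, which is the primal update.

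Take $\hat q^{k-1}=\min\{L(x^k,\cdot),L(\bar x^k,\cdot)\}$, which satisfies Assumption 2. Let $s=\mu/a^2\le\theta$. We have $\langle v^k,u^k\rangle=\frac12|u^k|^2$, $|u^k|^2=2s\mu(2-\mu)$ and $\langle v^k,x^k\rangle=0$. So

$$L(\bar x^k,v^k)=\tfrac{1+s}2|u^k|^2=s(1+s)\mu(2-\mu)<\tfrac\mu2=L(x^k,v^k).$$

Thus $\hat q^{k-1}$ has gradient $a\bar x^k=u^k$ at $v^k$, and $v^k$ solves the dual update. Since $|x^k|=1$, the run does not converge to $0$.

### B.2 Proof of Theorem 3.2

A point $v^k$ solves the dual update exactly when $u^k$ is a convex combination of the slopes of the cuts that are active at $v^k$.

**Part (a).** Choose an integer $N\ge m+2$ so large that $\omega=\pi/N$ satisfies $\alpha_0:=2\sin(\omega/2)<a$. For every phase $\phi$, the matrix $M(\alpha_0,0)$ has the orbit

$$x^k=\cos\big((k-\tfrac12)\omega+\phi\big),\qquad v^k=\sin(k\omega+\phi),\qquad z^{k+N}=-z^k.$$

*Step 1: an old cut can offset strong convexity.* Keep $z^0$ and iterate $M(\alpha,\nu)$, but replace the $N$th dual step by

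$$v^N=v^{N-1}+\alpha\big((1-\tau)x^N+\tau x^{N-m+1}\big).\tag{16}$$

We solve $z^N=-z^0$ for $(\alpha,\nu)$ as a function of $\tau$.

Near $(\alpha_0,0)$ we can write $M=r(\cos\vartheta\,I+\sin\vartheta\,J)$ with $J^2=-I$, where $r^2=1-\nu$ and $2r\cos\vartheta=2-\nu-\alpha^2$. Here $(r,\vartheta)$ are smooth local coordinates, and $M^N=r^N(\cos N\vartheta\,I+\sin N\vartheta\,J)$. At $(r,\vartheta)=(1,\omega)$, the partial derivatives of $M^Nz^0$ are $-Nz^0$ and $-NJz^0$. They are linearly independent, so the implicit function theorem gives smooth solutions $\alpha(\tau)$ and $\nu(\tau)$.

The matrix $M(\alpha_0,0)$ preserves the form $E$ in (12). Hence $J=(M-M^{-1})/(2\sin\omega)$ is skew with respect to $E$. Differentiate $z^N=-z^0$ at $\tau=0$ and take the $E$-inner product with $z^0$. This gives

$$\begin{aligned}\tfrac N2E(z^0)\,\nu'(0)&=-\alpha_0\big(v^0-\tfrac{\alpha_0}2x^0\big)\big(x^{N-m+1}-x^N\big)\\&=2\alpha_0\cos\tfrac\omega2\,\sin\tfrac{(m-1)\omega}2\,\sin\big(\phi-\tfrac\omega2\big)\sin\big(\phi-\tfrac{m\omega}2\big).\end{aligned}$$

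For $0<\psi<\omega/2$, this is positive at both $\phi_1=\psi$ and $\phi_2=m\omega/2+\psi$. For small $\tau>0$ we obtain two scalar orbits with $0<\nu_i\le\beta$ and $0<\alpha_i\le a$. Extend them to $k\in\mathbb Z$ by $z^{k+N}=-z^k$.

*Step 2: the correct cuts are active.* For orbit $i$, let $\Gamma_i(k,j)=L(x^{k-j},v^k)-L(x^k,v^k)$. This quantity is $N$-periodic in $k$ and continuous in $\tau$. At $\tau=0$,

$$\Gamma_i(k,j)=2\alpha_0\sin\tfrac{j\omega}2\,\sin(k\omega+\phi_i)\,\sin\big((k-\tfrac{j+1}2)\omega+\phi_i\big).$$

Let $W=-\Gamma_1(N,m-1)/\Gamma_2(N,m-1)$. At $\tau=0$ it equals $\sin(\frac{m\omega}2-\psi)/\sin(\frac{m\omega}2+\psi)$, which is positive and tends to $1$ as $\psi\to0$.

Take $f(x)=\frac12(\nu_1x_1^2+\nu_2x_2^2)$ and $A=\operatorname{diag}(\alpha_1,\alpha_2)$. Put the first orbit in the first coordinate and $\sqrt W$ times the second orbit in the second. The differences of the cuts are then $\Gamma=\Gamma_1+W\Gamma_2$, and $\Gamma(N,m-1)=0$. As first $\tau\to0$ and then $\psi\to0$, $\Gamma(k,j)$ tends to

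$$2\alpha_0\sin\tfrac{j\omega}2\Big[\cos\tfrac{(j+1)\omega}2-\cos\tfrac{m\omega}2\,\cos\big(2k\omega+\tfrac{(m-1-j)\omega}2\big)\Big].\tag{17}$$

For $1\le k\le N$ and $1\le j\le m-1$, this is positive except at $(N,m-1)$. Fix $\psi$ and then $\tau$ small enough to preserve these finitely many strict inequalities.

When $N\nmid k$, only the newest cut is active at $v^k$. When $N\mid k$, exactly the two cuts in (16) are active. No old cut is needed before step $N$, so the orbit is the run of BDA from $z^0$ with an initially empty window.

For the two-cut model take $m=2$. Then (17) is also positive at $(k,j)=(1,2)$, and we preserve this inequality too. By induction, the supporting function used to compute $v^k$ is the cut of $x^{k-1}$, except when $k\equiv1\pmod N$. In that case it is a convex combination of the cuts of $x^{k-1}$ and $x^{k-2}$, and it is inactive because $\Gamma(1,1),\Gamma(1,2)>0$. So the run is the same.

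**Part (b).** Now $\mu\le1$ and $12\mu\le a^2$. Let $\mu_m=4\sin^2\frac\pi{4m-2}$, so that $\mu_2=1$, and choose $m\ge2$ with $\mu_{m+1}<\mu\le\mu_m$.

The ratio $\sin\frac{(m+1)\omega}2/\sin\frac{(m-1)\omega}2$ equals $1$ at $\omega=\frac\pi m$ and $1-\mu_m$ at $\omega=\frac{2\pi}{2m-1}$. So it equals $1-\mu$ for some $\omega\in(\frac\pi m,\frac{2\pi}{2m-1}]$. Then $\psi=\pi-(m-1)\omega$ satisfies $\omega/2\le\psi<\min\{\omega,\pi/2\}$. Set $\zeta=e^{i\omega}$ and

$$\lambda_2=\frac{\mu\sin\omega}{\sin\psi}\in(0,2\mu],\qquad\lambda_1=\big(1-\tfrac\mu2\big)w+\lambda_2\cos\psi>0,\qquad\alpha^2=\lambda_1+\lambda_2.$$

The sequences $x^k=\zeta^k$ and $v^k=(1-\mu-\zeta)\zeta^k/\alpha$ satisfy the primal update, and

$$\alpha u^k=\big(w-\mu(1-\bar\zeta)\big)x^k=\lambda_1x^k+\lambda_2x^{k-m+1}.$$

It remains to check that these two cuts are active and that $\alpha\le a$. We have

$$L(x^{k-j},v^k)=\tfrac\mu2+(1-\mu)\cos j\omega-\cos(j+1)\omega.$$

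By the choice of $\omega$, this sinusoid in $j$ has equal values at $0$ and $m-1$. It is increasing at $0$, and $(m-1)\omega<\pi$. So its minimum on $[0,m-1]$ is attained at both endpoints.

Finally, $\sqrt{w/\mu}\le\sin\frac\pi{2m-1}/\sin\frac\pi{4m+2}$. This is below $2.81$ for $m=2$, and at most $\frac{4m+2}{2m-1}\le2.8$ for $m\ge3$. Hence $w\le8\mu$ and $\alpha^2\le w+4\mu\le a^2$.

### B.3 Proof of Theorem 3.3

**Part (a).** After normalization, $\beta\le1$, $u^k=Ax^k$, $a\le1/C_0$ and $\delta=1-\sqrt\kappa a^2\ge C_0a$. The constants in $O(\cdot)$ below do not depend on $C_0$, which we take sufficiently large.

*Step 1: a multiplier.* Let $\varphi(r)=1$ for $r\le1$, $\varphi(r)=\cos^2\frac{\pi(r-1)}2$ for $1\le r\le2$, and $\varphi(r)=0$ for $r\ge2$. Let $(K_j)$ be the real even sequence with $\tilde K=\varphi(\sqrt w/a)$, and put

$$G=(w-a^2)(1-\tilde K)\ge0.$$

On $[1,2]$ we have $(r-1)^2\le1-\varphi(r)\le\frac\pi2(r-1)\le3(1-r^{-2})$. It follows that, for all $\omega$,

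$$w(1-\tilde K)^2\le3G.\tag{18}$$

The numbers $K_j-K_{j+1}$ are the Fourier coefficients of $(1-e^{-i\omega})\tilde K$. This $C^1$ function is $O(a)$, is supported on an interval of length $O(a)$, and has a second derivative of total variation $O(1/a)$. Hence $|K_j-K_{j+1}|=O(\min\{a^2,a^{-1}|j|^{-3}\})$, and

$$0\le K_0=O(a),\qquad\sum_j|K_j-K_{j+1}|=O(a),\qquad\sum_j|j|\,|K_j-K_{j+1}|=O(1).\tag{19}$$

For $j\ge1$ define

$$R_j=-\sum_{i\ge j}(K_i-K_{i+1})_+,\qquad R_{-j}=\sum_{i\ge j}(K_{i+1}-K_i)_+.$$

Set $R_0=R_{-1}$, $V=R_0-R_1$ and $\rho=1-K_0-2R_0$. By (19), $\sum_j|R_j|=O(1)$, $V=O(a)$ and $\frac12\le\rho\le1$. The weights $\pi_j=R_{j+1}-R_j$, $j\ne0$, are nonnegative and sum to $V$. Since $R_j+R_{-j}=-K_j$ for $j\ge1$,

$$\rho+2\operatorname{Re}\tilde R=1-\tilde K.\tag{20}$$

*Step 2: a summed inequality.* Fix $T\ge1$ and let $Z_T=\max_{0\le k\le T}\|z^k\|$. Let $\xi^k=x^k$ for $1\le k\le T$, and $\xi^k=0$ otherwise. Put $\eta^k=\sum_jR_j\xi^{k+j}$. Then

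$$\Delta\eta^k=\sum_{j\neq0}\pi_j(\xi^k-\xi^{k+j}),\qquad\|\eta^k\|=O(Z_T),\qquad\|\Delta\eta^k\|=O(aZ_T).$$

We estimate $\Sigma=\sum_{k=1}^T\langle y^k,\rho\xi^k+\Delta\eta^k\rangle$ in two ways.

Since $F\ge0=F(0)$, we have $\sum_{k=1}^TF(\xi^{k+j})\le\sum_{k=1}^TF(\xi^k)$. So (4) gives $\sum_{k=1}^T\langle y^k,\xi^k-\xi^{k+j}\rangle\ge-\sum_{k=1}^Te_k$ for every $j$. Let $\lambda=1+V/\rho=1+O(a)$. By the first bound in (5) and $h\ge0$,

$$\Sigma\ge\rho\sum_{k=1}^T\Big[f(\xi^k)-\lambda e_k+\frac{\|p^k\|^2}{2\beta}\Big].$$

Now $e_k\le D_f(\xi^k,\xi^{k-1})$ for $2\le k\le T$, and $e_1=O(\|z^0\|^2)$ by Lemma 3.1. Since $D_f\ge0$, Lemma 3.2 yields

$$2\Sigma\ge\rho\int\frac{\mu-\beta\lambda^2w^2}{1+\lambda w}\|\tilde\xi\|^2+\frac\rho\beta\sum_{k=1}^T\|p^k\|^2-O(\|z^0\|^2).\tag{21}$$

On the other hand, $-y^k=d^k+A^Tv^{k-1}$, and

$$\sum_{k=1}^T\langle d^k,\rho\xi^k+\Delta\eta^k\rangle=\sum_{k\in\mathbb Z}\langle\Delta\xi^k,\rho\xi^k+\Delta\eta^k\rangle-\langle x^0,\rho x^1+\Delta\eta^1\rangle+\langle x^T,\Delta\eta^{T+1}\rangle,$$

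$$\begin{aligned}\sum_{k=1}^T\langle v^{k-1},A(\rho\xi^k+\Delta\eta^k)\rangle={}&\tfrac\rho2\big(\|v^T\|^2-\|v^0\|^2\big)-\sum_{k\in\mathbb Z}\big\langle A\xi^k,A(\tfrac\rho2\xi^k+\eta^k)\big\rangle\\&+\langle v^T,A\eta^T\rangle-\langle v^0,A\eta^0\rangle.\end{aligned}$$

By Parseval's identity and (20), the two sums over $\mathbb Z$, taken with their signs, add up to

$$\frac12\int(1-\tilde K)\big(w\|\tilde\xi\|^2-\|A\tilde\xi\|^2\big)\ge\frac12\int G\|\tilde\xi\|^2.$$

The four boundary terms containing $\eta$ are $O(aZ_T^2)$. Combining this with (21), we obtain

$$\rho\|v^T\|^2+\int\Psi\|\tilde\xi\|^2+\frac\rho\beta\sum_{k=1}^T\|p^k\|^2\le O\big(\|z^0\|^2+aZ_T^2\big),\qquad\Psi=G+\rho\,\frac{\mu-\beta\lambda^2w^2}{1+\lambda w}.\tag{22}$$

*Step 3: the bound $\Psi\ge G/10+\delta\mu/16$.* Let $w_*=\kappa^{-1/2}\le1$. Then $\mu=\beta w_*^2$ and $a^2=(1-\delta)w_*$. For large $C_0$ we have $\lambda\le1+\delta/4$. There are three cases.

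(i) Let $w\le(1-\delta/2)w_*$. Then $\lambda w\le(1-\delta/4)w_*$, so the second term of $\Psi$ is at least $\delta\mu/16$.

(ii) Let $(1-\delta/2)w_*<w\le1/8$. Then $w_*\le2w$ and $w-a^2\ge\delta w/2$. It follows that $\lambda w+w_*\le4w$ and $\lambda w-w_*\le\frac32(w-a^2)$. Hence

$$\beta\lambda^2w^2-\mu\le6w(w-a^2),\qquad\delta\mu\le4\delta w^2\le8w(w-a^2).$$

It therefore suffices to show that $1-\tilde K\ge8w$. This is clear if $\sqrt w\ge2a$. Otherwise, since $\sqrt w/a\ge1+\delta/4$,

$$1-\tilde K\ge\delta^2/16\ge C_0^2a^2/16\ge C_0^2w/64\ge8w.$$

(iii) Let $1/8<w\le4$. For large $C_0$ we have $\tilde K=0$ and

$$\frac{\rho\beta\lambda^2w^2}{1+\lambda w}\le\tfrac45\lambda^2w\le\tfrac9{10}(w-a^2),\qquad\frac{\rho\mu}{1+\lambda w}\ge\frac\mu{12}.$$

*Step 4: absorbing the boundary terms.* Split $\Delta\xi=K*\Delta\xi+(\Delta\xi-K*\Delta\xi)$. By (19), every entry of the first sequence is $O(aZ_T)$. By (18), the squared $\ell^2$ norm of the second is at most $3\int G\|\tilde\xi\|^2$. Since $\Delta\xi^{T+1}=-x^T$,

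$$\|x^T\|^2\le6\int G\|\tilde\xi\|^2+O(a^2Z_T^2).$$

With (22) and Step 3, this gives an absolute $C_1\ge1$ such that, for every $T\ge1$,

$$\|z^T\|^2+\sum_{k=1}^T\big(\delta\mu\|x^k\|^2+\|p^k\|^2/\beta\big)\le C_1\big(\|z^0\|^2+aZ_T^2\big).$$

As $Z_T$ is nondecreasing, $Z_T^2\le C_1(\|z^0\|^2+aZ_T^2)$. For $C_0\ge2C_1$ we conclude that $Z_T^2\le2C_1\|z^0\|^2$. Since $\|\bar x^k\|\le\|x^k\|$ for BDA-P, (8) follows. This proves (9), and Lemma 3.3 gives (10).

**Part (b).** Now $1/a\le\kappa^{1/4}-1$. Let $N\ge6$ be the smallest integer with $\alpha:=2\sin(\pi/N)\le a$. Put

$$\omega=2\pi/N,\qquad\zeta=e^{i\omega},\qquad w=\alpha^2\le1,\qquad c=\cos(\omega/2),\qquad t=\kappa^{-1/2}.$$

Let $\Pi$ be the convex hull of the $N$th roots of unity, and define

$$f(x)=\tfrac\mu2|x|^2+\tfrac{\beta-\mu}2\operatorname{dist}(x,\Pi)^2,\qquad x^k=\zeta^k\big(1+te^{-i\omega/2}\big),\qquad v^k=\frac{1-\zeta}\alpha\,x^k.$$

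The function $f$ is $\mu$-strongly convex and $\beta$-smooth, with $\min f=f(0)=0$. The sequences satisfy

$$x^{k+1}=x^k-\alpha v^k,\qquad v^{k+1}=v^k+\alpha x^{k+1}.\tag{23}$$

If $l^k(x^{k+1})<\ell_f$, the Polyak model is constant near $x^{k+1}$, and (23) is the BDA-P step.

The vector $\zeta^ke^{-i\omega/2}$ is the outer normal of the edge $[\zeta^{k-1},\zeta^k]$. So $x^k$ projects onto $\zeta^k$, and $\nabla f(x^k)=\mu x^k+(\beta-\mu)t\zeta^ke^{-i\omega/2}$. Using $\cos\frac\omega2-\cos\frac{3\omega}2=cw$, we get

$$\begin{aligned}l^k(x^{k+1})&=\tfrac\mu2(1-w)(1+2tc+t^2)+\tfrac{\beta-\mu}2\big(t^2(1-w)-2tcw\big)\\&=\mu\big[1-w-c\big(\sqrt\kappa\,w-1/\sqrt\kappa\big)\big].\end{aligned}\tag{24}$$

If $N=6$, then $w=1$ and (24) is negative because $\kappa>1$.

If $N>6$, then $a<1$ and $\kappa^{1/4}>2$. Let $\alpha'=2\sin\frac\pi{N-1}>a$. Since $\alpha\ge\frac{N-1}N\alpha'$ and $(N-1)\alpha'\ge4$, we have $1/\alpha\le1/\alpha'+\frac14\le\kappa^{1/4}-\frac34$. Hence $1/w\le\sqrt\kappa-1$, which gives $\sqrt\kappa\,w-1/\sqrt\kappa\ge1$. As $c\ge c^2=1-w/4$, (24) is again negative.

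Dilating $\Pi$ and the orbit by a factor $s$ multiplies (24) by $s^2$, so we can make it smaller than $\ell_f$. The $N$th power of the linear map (23) is the identity, and the $N$ inequalities $l^k(x^{k+1})<\ell_f$ are strict. Thus all nearby starting points cycle too. Finally, $\alpha\le1$, so Lemma 3.4 applies when $\beta\le1$.

### B.4 Proof of Theorem 3.4

For the upper bounds we apply (10) in the original variables. For BDA, take $c_p=4\beta$ and $c_d=8a^2/\mu$. For BDA-P, take $c_p=\max\{\beta,\mu\kappa^{3/4}\sqrt\chi\}$ and $\sqrt{c_pc_d}=(2+C_0)\kappa^{1/4}a$. In both cases $\delta\ge1/4$, and the stated bounds follow.

For the lower bounds, let the halving time $H$ be finite, so that every run converges. Normalize, and put $\sigma=a/\sqrt\chi$. The linear models satisfy Assumption 2. Hence every root $r$ of (13) with $\nu\in[\mu,\beta]$ and $\alpha\in[\sigma,a]$ satisfies $|r|^H\le1/2$.

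The value of (13) at $-1$ must then be positive, so $\beta<2$ and $a<2$. For $\nu=\mu$ the product of the roots is $1-\mu$, so $H=\Omega(1/\mu)$.

Next take $(\alpha,\nu)=(\sigma,\beta)$. If $2\sigma\le\beta$, then (13) is nonpositive at $1-2\sigma^2/\beta>0$. It thus has a root in $[1-2\sigma^2/\beta,1)$, and $H\ge\beta/(4\sigma^2)$. If $2\sigma>\beta$, then $\beta/\sigma^2<4/\mu$. In the original variables, we have shown that

$$c_p>\beta/2,\qquad\sqrt{c_pc_d}>a/2,\qquad H=\Omega\Big(\frac{c_p}\mu+\frac{\beta c_d\chi}{a^2}\Big).\tag{25}$$

For BDA, the example in Theorem 3.1(b) belongs to the class. This forces $c_d>\theta a^2/\mu$, so $H=\Omega(\kappa\chi)$.

For BDA-P, (25) gives $H=\Omega(\kappa)$, which suffices if $\chi<4$. Let $\chi\ge4$. Because $\sqrt{c_pc_d}>a/2$, the example in Theorem 3.3(b) has $\alpha\ge a/2$, so it belongs to the class. Hence $\sqrt{c_pc_d}>\max\{\kappa^{1/4}-1,\frac12\}\,a\ge\kappa^{1/4}a/3$. The AM-GM inequality in (25) now gives $H=\Omega(\sqrt{\kappa\chi c_pc_d}/a)=\Omega(\kappa^{3/4}\sqrt\chi)$.

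## References

[1] Z. Zheng, T. Liu, X. Wu. Primal-dual bundle methods for linear equality-constrained problems. arXiv:2511.14069 (2025).

[2] S. A. Alghunaim, A. H. Sayed. Linear convergence of primal-dual gradient methods and their performance in distributed optimization. Automatica 117 (2020).

[3] G. Zhang, Y. Wang, L. Lessard, R. Grosse. Near-optimal local convergence of alternating gradient descent-ascent for minimax optimization. AISTATS (2022).

[4] J. Lee, H. Cho, C. Yun. Fundamental benefit of alternating updates in minimax optimization. ICML (2024).

[5] B. He, S. Xu, X. Yuan. On convergence of the Arrow–Hurwicz method for saddle point problems. J. Math. Imaging Vis. 64 (2022).

[6] T. Nan, G. Iyengar, C. Kroer, S. Das Gupta. AltGDA achieves global $O(1/T)$ ergodic convergence in matrix games. arXiv:2609.32995 (2026).

[7] A. Tyurin, Q. Pham, V. Khrulkov, I. Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872 (2026).

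[8] H. Asi, J. C. Duchi. The importance of better models in stochastic optimization. Proc. Natl. Acad. Sci. 116 (2019).

[9] F. Schaipp, R. M. Gower, A. Taylor. Step-size stability in stochastic optimization: A theoretical perspective. arXiv:2602.09842 (2026).

[10] M. Díaz, B. Grimmer. Optimal convergence rates for the proximal bundle method. SIAM J. Optim. 33 (2023).

[11] F.-Y. Liao, Y. Zheng. A bundle-based augmented Lagrangian framework: Algorithm, convergence, and primal-dual principles. arXiv preprint (2025).

[12] G. Zames, P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control 6 (1968).

[13] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26 (2016).

[14] B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291 (2023).

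[15] J. P. Bailey, G. Gidel, G. Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. COLT (2020).

[16] Y. Nesterov. Lectures on Convex Optimization, 2nd edn. Springer (2018).
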